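# Graph-Representable Submodular Functions Need Nearly a Dedekind Number of Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher order submodular function can be minimized by max-flow once it is written as the minimum, over auxiliary variables, of a quadratic submodular function. Ramalingam, Russell, Ladický and Torr proved that if a function of $k$ variables has such a representation, then $D(k)$ auxiliary variables suffice, where the Dedekind number $D(k)$ counts the monotonic Boolean functions of $k$ variables. For $k=4$ they lowered the count from $168$ to $2$. We show that for large $k$ the Dedekind bound is essentially the truth: some representable function needs $D(k)\,2^{-k^{39}}$ auxiliary variables in every representation. The logarithm of the worst-case number, a quantity of order $2^k/\sqrt{k}$, is thereby determined up to an additive term polynomial in $k$. The proof constructs one function whose every representation contains a variable for each nonzero monotonic Boolean function, agreeing with it outside a fixed small set of labelings.

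**Keywords:** submodular functions, auxiliary variables, monotonic Boolean functions, Dedekind number, polymatroids, mimicking networks

## 1 Introduction

A quadratic submodular function of Boolean variables is minimized by one max-flow computation [6]. Higher order costs in vision and learning are therefore often rewritten as quadratic ones with the help of *auxiliary variables* (AVs), and the number of AVs governs the size of the resulting graph. Such transformations come in two kinds, according to whether the quadratic function must be submodular. We study the kind in which it must.

**General transformations:** If any quadratic function is allowed, the worst case is known. Anthony, Boros, Crama and Gruber [1] showed that $\Theta(2^{k/2})$ AVs are necessary and sufficient for functions of $k$ variables.

**Submodularity-preserving transformations:** Živný, Cohen and Jeavons [14] proved that some submodular functions of four variables have no quadratic submodular representation. For functions that have one, Ramalingam, Russell, Ladický and Torr [12] observed that the optimal state of each AV can be taken to be a monotonic Boolean function of the input. Merging AVs that compute the same function leaves at most $D(k)$ of them. They also showed that two AVs suffice when $k=4$, and left the minimum number for general $k$ open.

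**Notations:** Let $\mathbb B=\{0,1\}$ and $\bar v=1-v$. The number of ones in a labeling $\mathbf x\in\mathbb B^k$ is $|\mathbf x|$. We write $[P]$ for the truth value of a statement $P$.

**Definition 1.** A function $f:\mathbb B^k\to\mathbb R$ is *submodular* if $f(\mathbf x)+f(\mathbf x')\ge f(\mathbf x\vee\mathbf x')+f(\mathbf x\wedge\mathbf x')$ for all $\mathbf x,\mathbf x'$. The class $\mathcal F^2$ consists of the quadratic submodular functions, that is, the quadratic polynomials with non-positive bilinear coefficients.

**Definition 2.** A *monotonic Boolean function* (MBF) is a nondecreasing map $g:\mathbb B^k\to\mathbb B$. The *Dedekind number* $D(k)$ is the number of MBFs.

### 1.1 Problem statement and main contributions

**Definition 3.** A *representation* of $f:\mathbb B^k\to\mathbb R$ with $m$ AVs is a function $h\in\mathcal F^2$ such that
$$f(\mathbf x)=\min_{\mathbf z\in\mathbb B^m}h(\mathbf x,\mathbf z)\qquad\text{for all }\mathbf x. \tag{1}$$
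The functions of $k$ variables that have a representation form the class $\mathcal F^k_2$. We let $m^*(k)$ be the least number of AVs that suffices for every member of $\mathcal F^k_2$.

**A nearly exact count of AVs:** Theorem 3 states that, for all sufficiently large $k$,
$$D(k)\,2^{-k^{39}}\le m^*(k)\le D(k). \tag{2}$$
The upper bound is the theorem of [12], and the lower bound is new. In particular $m^*(k)=D(k)^{1-o(1)}$ and $\log_2m^*(k)\sim\binom{k}{\lfloor k/2\rfloor}$. No structure is assumed of the representation, and its coefficients may be arbitrary reals.

**One function that forces all MBFs:** Theorem 2 gives a single $f\in\mathcal F^k_2$ and a set $\mathcal R$ of labelings with the following property. In every representation of $f$, each nonzero MBF agrees on $\mathcal R$ with the optimal state of some variable. The set $\mathcal R$ misses only polynomially many labelings in the central layers of the cube.

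**Control without spare variables:** Since $\log D(k-1)\sim\frac12\log D(k)$, a construction that reserved even one variable for control would lose a square root. We reserve a few *labelings* instead. The values of $f$ at these labelings force any representation to decompose along a prescribed network. The remaining values force its variables to follow a random process that reaches every nonzero MBF.

### 1.2 Limitations of earlier lower bounds

**Counting parameters:** The closest lower bounds concern *mimicking networks* [5], which are graphs that reproduce all minimum cut values between subsets of $k$ terminals. Dedekind-type upper bounds for them appear in [2, 9]. Krauthgamer and Rika [11] proved a lower bound of $2^{\Omega(k)}$, and Khan and Raghavendra [9] proved one of $2^{(k-1)/2}$. These are rank arguments. A function has only $2^k$ values, so such arguments cannot give more than a singly exponential bound.

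**Ruling out merges:** For $k\equiv6\pmod 8$, Karpov, Pilipczuk and Zych-Pawlewicz [8] built a $k$-terminal graph with $\Omega\big(2^{\binom{k-1}{\lfloor (k-1)/2\rfloor}-k/2}\big)$ vertices, no two of which can be merged. This limits the merging procedure, but it does not exclude a small unrelated graph with the same cut values. Like [8], we use heavy gadgets to feed Boolean functions of the input to a lighter network. The main work here is to exclude unrelated representations.

## 2 Preliminaries

Let $h$ be a representation of $f$, and let $V$ be the set of all its variables, original and auxiliary. We identify an assignment with the set $S\subseteq V$ of variables equal to $1$. A *minimizer for* $\mathbf x$ is an assignment $S$ extending $\mathbf x$ with $h(S)=f(\mathbf x)$. The next lemma is standard, as is the fact that minimizing over some of the variables preserves submodularity [13].

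**Lemma 1.** *Let $S,S'$ be minimizers for $\mathbf x,\mathbf x'$, and suppose that $f(\mathbf x)+f(\mathbf x')=f(\mathbf x\vee\mathbf x')+f(\mathbf x\wedge\mathbf x')$. Then $S\cup S'$ and $S\cap S'$ are minimizers for $\mathbf x\vee\mathbf x'$ and $\mathbf x\wedge\mathbf x'$.*

*Proof.* We have $h(S)+h(S')\ge h(S\cup S')+h(S\cap S')\ge f(\mathbf x\vee\mathbf x')+f(\mathbf x\wedge\mathbf x')$, and the two ends are equal. ∎

The hypothesis holds whenever $\mathbf x\le\mathbf x'$. In particular, each labeling has a smallest and a largest minimizer.

**Definition 4.** A *polymatroid* [3] on a finite set $E$ is a nondecreasing submodular function $\rho:2^E\to\mathbb R$ with $\rho(\emptyset)=0$. Its *rank* is $\rho(E)$ and its *support* is $\operatorname{supp}\rho=\{e:\rho(\{e\})>0\}$. We write $\rho\preceq\rho'$ if $\rho'-\rho$ is nondecreasing.

This is the usual quotient order. It says that each marginal value $\rho(U\cup\{e\})-\rho(U)$ is at most the corresponding marginal value of $\rho'$. Elements outside the support have all marginal values zero. For $W\subseteq E$ we write $\overline W=E\setminus W$.

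**Lemma 2.** *(a) If $\rho\preceq\rho'$, then $\rho\le\rho'$. If the ranks are also equal, then $\rho=\rho'$.*

*(b) If $\rho_1,\dots,\rho_l\preceq\rho$ have pairwise disjoint supports, then $\rho_1+\dots+\rho_l\preceq\rho$.*

*Proof.* For (a), $0\le(\rho'-\rho)(U)\le(\rho'-\rho)(E)$ for every $U$. For (b), each element has nonzero marginal values in at most one summand. ∎

We use one deep result, due to Korshunov [10] and Sapozhenko. For the statements below see [7, Theorems 1.1 and 1.7].

**Theorem 1.** *As $k\to\infty$, all but an $o(1)$ fraction of the $D(k)$ antichains of $\mathbb B^k$ lie in the central layers $\lfloor k/2\rfloor-1\le|\mathbf x|\le\lceil k/2\rceil+1$. Moreover $\log_2D(k)\sim\binom k{\lfloor k/2\rfloor}$, and for even $k$,*
$$\log_2D(k)=\binom{k}{k/2}+(\log_2e+o(1))\,2^{-k/2}\binom k{k/2+1}.$$

## 3 Constructing a hard function in $\mathcal F^k_2$

From now on $k$ is large. Split the $k$ variables into sets $X$ and $Y$ with $|X|=\lceil k/2\rceil$. We write a labeling $\mathbf x$ as the pair
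$$(I,J),\qquad I=\{i\in X:x_i=1\},\qquad J=\{j\in Y:x_j=0\}.$$
Thus $(I,J)\vee(I',J')=(I\cup I',J\cap J')$. Call $(I,J)$ *regular* if $19\le|I|<|X|$ and $19\le|J|<|Y|$, and let $\mathcal R$ be the set of regular labelings.

### 3.1 A random monotonic Boolean function

Put $n=k+1$ and $N=2^n$. An *address* is a vector $\xi\in\Xi=\mathbb B^n$. Let $\Xi_b=\{\xi:\xi_n=b\}$. For an address $\xi$ and an MBF $g$, define
$$t_\xi(\mathbf x)=\prod_{i\le k:\ \xi_i=1}x_i,\qquad F(\xi,g)=\begin{cases}g\vee t_\xi&\text{if }\xi\in\Xi_0,\\ t_\xi&\text{if }\xi\in\Xi_1.\end{cases}$$
Draw independent uniform addresses $\xi^1,\xi^2,\dots$, and let $\tau$ be the first index with $\xi^\tau\in\Xi_1$. Let $\pi$ be the distribution of $t_{\xi^1}\vee\dots\vee t_{\xi^\tau}$. Every nonzero MBF has positive probability under $\pi$.

Conditioning on $\xi^1$ shows that $\pi$ is *stationary*: if $\xi$ is uniform and $g\sim\pi$ is independent of it, then $F(\xi,g)\sim\pi$.

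For a labeling $\mathbf x$, put
$$\Theta_{\mathbf x}=\{\xi:t_\xi(\mathbf x)=1\},\qquad\theta_{\mathbf x}=|\Theta_{\mathbf x}|/N>0,\qquad p_{\mathbf x}=\pi\{g:g(\mathbf x)=1\}.$$
Membership in $\Theta_{\mathbf x}$ does not depend on $\xi_n$. Stationarity therefore gives $p_{\mathbf x}=\theta_{\mathbf x}+\frac12(1-\theta_{\mathbf x})p_{\mathbf x}$, that is,
$$p_{\mathbf x}=\frac{2\theta_{\mathbf x}}{1+\theta_{\mathbf x}}. \tag{3}$$

### 3.2 The network

We first describe a small directed graph, whose vertices we call *stations* and whose arcs we call *links*. Some stations are *tied* to a variable. Given a labeling $\mathbf x$, a station is

- a *sink* if it is tied to some $i\in X$ with $x_i=0$;
- a *source* if it is tied to some $j\in Y$ with $x_j=1$;
- *ordinary* otherwise.

A *well* is a directed path with one station tied to each variable of $Y$. A *drain* is such a path for $X$. At a regular labeling, every well contains a source and every drain contains a sink. A *buffer* is a well followed by a drain, and the symbol $\rightsquigarrow$ denotes passage through a new buffer. Links into and out of a path attach to its first and last station.

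The stations are arranged in a ring:
$$B_0\Rightarrow B_1\Rightarrow\cdots\Rightarrow B_n\rightsquigarrow\Pi_0\rightsquigarrow T_1\rightsquigarrow\cdots\rightsquigarrow T_k\rightsquigarrow\Omega\to G_1\to\cdots\to G_k\to C\to B_0. \tag{4}$$

- $B_{i-1}\Rightarrow B_i$ stands for the two paths $B_{i-1}\to B_i^b\to B_i$ with $b\in\mathbb B$. The stations $B_i$ and $B_i^b$ form the *butterfly*.
- $\Omega$ is a well and $\Pi_0$ is a drain.
- $T_i$ begins with a station $H_i$ tied to $i$. If $i\in X$, this is all of $T_i$. If $i\in Y$, then $H_i$ is followed by a drain $\Pi_i$.
- The butterfly stations, the $G_i$ and $C$ are untied.

Order the variables in each well and drain so that no link of the ring joins two stations tied to the same variable.

Every link has a *domain* $\Delta\subseteq\Xi$, and the links of the ring have domain $\Xi$. We add the following *chords*:

| Chord | Domain |
|---|---|
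| $B_n\to C$ | $\Xi_0$ |
| $B_n\to\Pi_0$ | $\Xi_1$ |
| $G_i\to H_i$ for $1\le i\le k$ | $\{\xi:\xi_i=1\}$ |

We call $C\to B_0$ the *mixing link*. Every other link has a *shift* $\epsilon\in\Xi$, which is the $i$th unit vector for $B_{i-1}\to B_i^1$ and zero otherwise.

Let $\Gamma(q)$ consist of the station $q$ and its out-neighbours. Two distinct stations $q,q'$ are *close* if $\Gamma(q)\cap\Gamma(q')\neq\emptyset$ or if both lie in one set $\Gamma(r)$. We need three properties.

- **(L1)** There are $O(k^2)$ stations, each of bounded degree. The links of the ring connect them strongly.
- **(L2)** $|\Gamma(q)\cap\Gamma(q')|\le1$ whenever $q\ne q'$.
- **(L3)** Close stations are never tied to the same variable.

Property (L1) is immediate. For (L2), the underlying undirected graph is simple and triangle-free, and no two stations share two out-neighbours. For (L3), linked stations are not tied to the same variable, and no station has two tied in-neighbours. Only $B_n$ has two tied out-neighbours, and one of these is tied in $X$ and the other in $Y$.

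**Definition 5.** The *network* has a node $(q,\xi,g)$ of weight $\pi(g)$ for each station $q$, address $\xi$ and nonzero MBF $g$. A non-mixing link $q\to r$ with domain $\Delta$ and shift $\epsilon$ gives the arcs
$$(q,\xi,g)\to(r,\xi\oplus\epsilon,g)\qquad(\xi\in\Delta).$$
The mixing link gives the arcs
$$(C,\xi,g)\to(B_0,\eta,F(\xi,g))\qquad(\xi,\eta\in\Xi).$$
The *split graph* is the bipartite graph with a left vertex $u^+$ and a right vertex $u^-$ for each node $u$, both having the weight of $u$. Its edges are $u^+u^-$ for each node $u$ and $u^+v^-$ for each arc $u\to v$.

Each station carries total weight $N$. The split graph is the classical device for turning vertex cuts into vertex covers. Informally, the chain $G_1,\dots,G_k$ computes $t_\xi$ at address $\xi$, the station $C$ joins this to $g$, and the butterfly offers the result to every address.

### 3.3 Switching vertices on and off

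Each station $q$ receives *keys*, which are $9$-element subsets of $X$. There are two *selectors* $I_q,\tilde I_q$, and a *bit key* $I_{q,i,b}$ for each $1\le i\le n$ and $b\in\mathbb B$.

**Lemma 3.** *For large $k$ the keys can be chosen with the following properties.*

- **(K1)** *If $q$ is tied to $j\in X$, then all keys of $q$ contain $j$.*
- **(K2)** *Any two keys share at most four elements.*
- **(K3)** *Selectors of close stations are disjoint. The two selectors of one station share only the element, if any, required by (K1).*

*Proof.* Choose the $O(k^3)$ keys one at a time. For a key of $q$, first take the element required by (K1), if there is one. Draw the other eight or nine elements at random. In doing so, avoid the selectors already chosen for $q$ and for stations close to $q$, and the variables to which these stations are tied. Only $O(1)$ elements are excluded.

The new key meets a given earlier key in five or more elements with probability $O(k^{-4})$. Some choice therefore preserves (K2). The exclusions and (L3) give (K3). ∎

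Choose keys $J_q,\tilde J_q,J_{q,i,b}\subseteq Y$ in the same way.

**Definition 6.** The left vertex $(q,\xi,g)^+$ is *active at* $I\subseteq X$ if at least one of the following holds:

- $I$ contains a selector of $q$;
- $I$ contains $I_{q,i,\xi_i}$ for some $i$;
- $|I|\ge19$ and $q$ is not tied to a variable of $X\setminus I$.

Right vertices active at $J\subseteq Y$ are defined likewise, with $Y$ and its keys in place of $X$ and its keys. Let $w^+(I)$ and $w^-(J)$ be the total weights of the active left and right vertices. Let $\nu(I,J)$ be the minimum weight of a vertex cover of the subgraph induced by the active vertices.

Activity is monotone in $I$ and in $J$. By (K2), a union of two keys contains no third key. It has at most $18$ elements, so it activates only what the two keys activate separately. By (K1), a set $I$ with $|I|\ge19$ activates exactly the left vertices of the stations that are not sinks. Similarly, a set $J$ with $|J|\ge19$ activates exactly the right vertices of the stations that are not sources.

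We record the values of $\nu$ that will be used.

- **(V1)** $\nu(I,J)=0$ if no edge joins two active vertices. In particular $\nu(I,\emptyset)=\nu(\emptyset,J)=0$.
- **(V2)** $\nu(I,Y)=w^+(I)$ and $\nu(X,J)=w^-(J)$.
- **(V3)** Let $I$ and $J$ be selectors of $q$ and $r$. Then $\nu(I,J)=N$ if $r=q$, and $\nu(I,J)=|\Delta|$ if $q\to r$ is a link with domain $\Delta$. Also $\nu(I_{q,i,b},J_{q,i,b})=N/2$.

The edges $u^+u^-$ give (V2). In (V3) the edges form a matching between vertices of equal weight, except in the case of the mixing link. That link gives one complete bipartite graph for each nonzero MBF $g$, and by stationarity both of its sides weigh $N\pi(g)$.

### 3.4 The function

Let $\mathcal K_X$ consist of the keys in $X$ and all $19$-element subsets of $X$. Define $\mathcal K_Y$ similarly. Fix $M$ larger than the total weight of the split graph, and put
$$f_X(I)=-M\,|\{K\in\mathcal K_X:K\subseteq I\}|,\qquad f_Y(J)=-M\,|\{K\in\mathcal K_Y:K\subseteq J\}|.$$
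The hard function is
$$f(I,J)=f_X(I)+f_Y(J)+\nu(I,J). \tag{5}$$
For disjoint keys $I,I'$ we have $f_X(I\cup I')=f_X(I)+f_X(I')$, and the same holds for $f_Y$.

**Lemma 4.** *The function $f$ belongs to $\mathcal F^k_2$.*

*Proof.* Pick an element $i_K$ of each $K\in\mathcal K_X\cup\mathcal K_Y$. Use an AV $a_K$ for each such $K$, and AVs $y_v,z_v$ for each vertex $v$ of the split graph, whose weight we denote by $w_v$. With $\ell$ ranging over left vertices and $r$ over right vertices, let
$$\begin{aligned}h_0={}&M\sum_{K\in\mathcal K_X}a_K\Big(2\sum_{i\in K}\bar x_i-x_{i_K}\Big)+M\sum_{K\in\mathcal K_Y}\bar a_K\Big(2\sum_{j\in K}x_j-\bar x_{i_K}\Big)\\&+M\sum_{\ell\text{ active at }K\in\mathcal K_X}a_K\bar y_\ell+M\sum_{r\text{ active at }K\in\mathcal K_Y}y_r\bar a_K+M\sum_{\text{edges }\ell r}z_\ell\bar z_r\\&+\sum_\ell w_\ell\,y_\ell\bar z_\ell+\sum_rw_r\,z_r\bar y_r.\end{aligned} \tag{6}$$
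All bilinear coefficients are non-positive.

The first line is a variant of the usual gadget for negative monomials [4]. It equals $f_X(I)+f_Y(J)$ when $a_K=[K\subseteq I]$ on $\mathcal K_X$ and $\bar a_K=[K\subseteq J]$ on $\mathcal K_Y$. Otherwise it is larger by at least $M$.

Give the $a_K$ these values. A vertex is active exactly when it is active at some $K\in\mathcal K_X$ inside $I$, or at some $K\in\mathcal K_Y$ inside $J$. So the second line vanishes exactly when $y_\ell=1$ for active $\ell$, $y_r=0$ for active $r$, and $z_\ell\le z_r$ on all edges. In that case the active $\ell$ with $z_\ell=0$ and the active $r$ with $z_r=1$ form a vertex cover, and the third line is at least its weight.

Every cover is obtained with equality, by setting $y=z=0$ on inactive left vertices and $y=z=1$ on inactive right vertices. Since $\nu<M$, the minimum of $h_0$ over the AVs is (5). ∎

**Lemma 5.** *Let $\mathbf x=(I,J)$ be regular. Let $\omega$ be the number of ordinary stations, and let $\beta$ be the number of buffers plus $|Y\setminus J|$. Then*
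$$\nu(I,J)\le N\big(\omega+\beta+1-\theta_{\mathbf x}+p_{\mathbf x}/2\big). \tag{7}$$

*Proof.* Let $Z$ consist of

- all nodes of the last station of the well of each buffer;
- all nodes of $H_j$ for $j\in Y\setminus J$;
- the nodes $(G_1,\xi,g)$ with $\xi\notin\Theta_{\mathbf x}$;
- the nodes of the first station of $\Pi_0$ with $\xi\in\Xi_1$ and $g(\mathbf x)=1$.

The weight of $Z$ is $N(\beta+1-\theta_{\mathbf x}+p_{\mathbf x}/2)$. Let $O$ be the set of nodes reachable from nodes of sources by paths disjoint from $Z$. We claim that $O$ contains no node of a sink.

No such path leaves the well of a buffer, and the sources $H_j$ lie in $Z$. So only paths from $\Omega$ matter. These enter the stations $G_i$ only at addresses in $\Theta_{\mathbf x}$. They can therefore use the chord to $H_i$ only if $x_i=1$. In that case $H_i$ either lies in $Z$, or is ordinary and followed by a buffer. By induction along a path, every node $(C,\xi,g)\in O$ has $F(\xi,g)(\mathbf x)=1$, and every butterfly node in $O$ has $g(\mathbf x)=1$. Hence no path enters $\Pi_0$, and the claim follows.

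The set $\{u^+:u\notin O\}\cup\{u^-:u\in O\cup Z\}$ covers the split graph. Keep only its active vertices. A node of an ordinary station is then counted twice if it lies in $Z$, and once otherwise. A node of a source or sink is counted once if it lies in $Z$, and otherwise not at all. This gives (7). ∎

## 4 Decomposing an arbitrary representation in $\mathcal F^2$

Fix any representation $h$ of the function (5), with variable set $V$. Let $-c_{uv}\le0$ be the coefficient of the product of $u$ and $v$ in $h$. We show that $h$ contains a counterpart of each station and each address.

### 4.1 Two families of polymatroids

We first cut $h$ in two, at a place that corresponds to the edges of the split graph. The result has the form of Edmonds' polymatroid intersection formula [3].

**Lemma 6.** *There are a finite set $E$, a map $e\mapsto u_e$ from $E$ to $V$, and polymatroids $\rho_I$ $(I\subseteq X)$ and $\sigma_J$ $(J\subseteq Y)$ on $E$ with the following properties.*

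*(a) $\rho_I\preceq\rho_{I'}$ for $I\subseteq I'$, and $\sigma_J\preceq\sigma_{J'}$ for $J\subseteq J'$.*

*(b) For all $I$ and $J$,*
$$\nu(I,J)=\min_{W\subseteq E}\big(\rho_I(\overline W)+\sigma_J(W)\big). \tag{8}$$
*If $S$ is a minimizer for $(I,J)$, the minimum is attained at $W=\{e:u_e\in S\}$.*

*(c) $\operatorname{supp}\rho_X=\operatorname{supp}\sigma_Y=E$.*

*(d) If $e\in\operatorname{supp}\rho_I\cap\operatorname{supp}\sigma_J$, where $I$ is a selector of $q$ and $J$ is a selector of $r$, then $e$ determines $q$ and $r$.*

*Proof.* Let $P_I$ be the smallest minimizer for $(I,\emptyset)$. Let $Q_J$ be the complement of the largest minimizer for $(\emptyset,J)$.

If $I,I'$ are selectors of close stations, they are disjoint and $f_X$ is additive on them. By Lemma 1, $P_I\cap P_{I'}$ is then a minimizer for $(\emptyset,\emptyset)$. Hence so is
$$V_1=P_\emptyset\cup\bigcup(P_I\cap P_{I'}),$$
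where the union runs over all such pairs. Put $V_0=V\setminus V_1$. Then $X\subseteq V_0$, $Y\subseteq V_1$ and $h(V_1)=0$. As $h$ is quadratic, for $P\subseteq V_0$ and $Q\subseteq V_1$ we have
$$h\big((V_1\setminus Q)\cup P\big)=h(V_1\cup P)+h(V_1\setminus Q)+\sum_{u\in P,\,v\in Q}c_{uv}. \tag{9}$$

Start with $E=V_0\times V_1$, and write $e=(u_e,v_e)$. Define
$$\rho_I(U)=\min_{P\subseteq V_0,\ P\cap X=I}\Big(h(V_1\cup P)+\sum_{e\in U}c_e[u_e\in P]\Big)-f_X(I),$$
$$\sigma_J(W)=\min_{Q\subseteq V_1,\ Q\cap Y=J}\Big(h(V_1\setminus Q)+\sum_{e\in W}c_e[v_e\in Q]\Big)-f_Y(J).$$
By Lemma 1, $V_1\cup P_I$ and $V_1\setminus Q_J$ are minimizers for $(I,\emptyset)$ and $(\emptyset,J)$. So both functions vanish on the empty set, and
$$\rho_I(\{e\})>0\ \Rightarrow\ u_e\in P_I,\qquad \sigma_J(\{e\})>0\ \Rightarrow\ v_e\in Q_J. \tag{10}$$

*(a)* Both functions are clearly nondecreasing. The expression minimized in $\rho_I(U)$ is jointly submodular in $P$ and $\overline U$. Hence $\rho_I(U)+f_X(I)$ is jointly submodular in $I$ and $\overline U$. This shows that $\rho_I$ is submodular, and that $\rho_{I'}-\rho_I$ is nondecreasing in $U$ when $I\subseteq I'$. The same argument applies to $\sigma_J$.

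*(b)* Fix $P$ and $Q$. Under the best choice of $W$, an element $e$ contributes $c_e[u_e\in P][v_e\in Q]$, and $W=\{e:u_e\in P\}$ is such a choice. Now (9) and (5) give (b).

Formula (8) has the following consequence:
$$\nu(I,J)=0\ \Rightarrow\ \operatorname{supp}\rho_I\cap\operatorname{supp}\sigma_J=\emptyset. \tag{11}$$
We shall also use a *deletion rule*: removing elements outside $\operatorname{supp}\rho_I\cap\operatorname{supp}\sigma_J$ does not change the minimum in (8). Indeed, each such element can be placed on a side where it costs nothing.

*(c)* Remove all elements outside $\operatorname{supp}\rho_X\cap\operatorname{supp}\sigma_Y$. By (a) and the deletion rule, this preserves (a) and (b).

*(d)* By (11) and (V1), $r\in\Gamma(q)$. Suppose that also $e\in\operatorname{supp}\rho_{I'}$ for a selector $I'$ of $q'\ne q$. Then $r\in\Gamma(q')$, so $q$ and $q'$ are close. By (10), $u_e\in P_I\cap P_{I'}\subseteq V_1$, which is impossible.

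For the uniqueness of $r$ we first show that, for any $I_1\subseteq X$ and $J_1\subseteq Y$,
$$\nu(I_1,J_1)=0\ \Rightarrow\ P_{I_1}\cap Q_{J_1}\cap V_1\subseteq P_\emptyset. \tag{12}$$
Under this hypothesis, Lemma 1 applies to $(I_1,J_1)$ and $(\emptyset,\emptyset)$. Let $S$ be a minimizer for $(I_1,J_1)$. Then $S\cup P_\emptyset$ is a minimizer for $(I_1,\emptyset)$, so it contains $P_{I_1}$. Also $S\cap V_1$ is a minimizer for $(\emptyset,J_1)$, so it misses $Q_{J_1}$. These two facts give (12).

Now suppose that also $e\in\operatorname{supp}\sigma_{J'}$ for a selector $J'$ of $r'\ne r$. Then $r,r'\in\Gamma(q)$ are close, so $J\cap J'=\emptyset$. By Lemma 1, $V\setminus(Q_J\cap Q_{J'})$ is a minimizer for $(\emptyset,\emptyset)$, and hence contains $P_\emptyset$. Since $v_e\in Q_J\cap Q_{J'}$ by (10), we get $v_e\in V_1\setminus P_\emptyset$.

By the definition of $V_1$, it follows that $v_e\in P_{I_1}\cap P_{I_2}$ for selectors $I_1,I_2$ of distinct stations $q_1,q_2$. By (12), $\nu$ is positive on all four pairs in $\{I_1,I_2\}\times\{J,J'\}$. Thus $r,r'\in\Gamma(q_1)\cap\Gamma(q_2)$, contrary to (L2). ∎

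### 4.2 Recovering the stations

Let $E_0$ be the set of elements to which Lemma 6(d) applies. The next lemma shows that the polymatroids have no excess rank. It is the reason for joining the stations in a ring.

**Lemma 7.** *If $I\ne X$, then $\rho_I(E)=\rho_I(E_0)=w^+(I)$. If $J\ne Y$, then $\sigma_J(E)=\sigma_J(E_0)=w^-(J)$.*

*Proof.* First let $I'=X\setminus\{j\}$. Call a station *free* if it is not tied to $j$, and let $\phi$ be the number of free stations. By (V2), $\nu(I',Y)=N\phi$. By (K3), every free station $q$ has a selector $K_q\subseteq I'$.

Let $W$ attain the minimum in (8) for $(I',Y)$. Put
$$a_q=\rho_{K_q}(E_0\setminus W)\quad(q\text{ free}),\qquad b_q=\sigma_{J_q}(E_0\cap W)\quad(\text{all }q).$$
By Lemma 6(d), we may apply Lemma 2(b) to the restrictions of these polymatroids to $E_0$. This gives
$$\sum_{q\text{ free}}a_q+\sum_qb_q\le\rho_{I'}(\overline W)+\sigma_Y(W)=N\phi.$$
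On the other hand, (V3), (8) and the deletion rule give $a_q+b_r\ge N$ whenever $q$ is free and either $r=q$ or $q\to r$ is a link of the ring. Taking $r=q$, we conclude that $a_q+b_q=N$ for free $q$, and that $b_q=0$ for all other $q$.

Suppose that $b_r=0$ and $q\to r$ is a link of the ring with $q$ free. Then $a_q\ge N$, so $b_q=0$. Some station is tied to $j$, and the ring is strongly connected. Hence every $b_q$ vanishes and every $a_q$ equals $N$.

It follows that $\rho_{I'}(E_0\setminus W)\ge N\phi$, and so $\sigma_Y(W)=0$. By Lemma 6(c), $W=\emptyset$. Thus $\rho_{I'}(E)=\rho_{I'}(E_0)=\nu(I',Y)$.

Now let $I\subseteq I'$. For every $W$, Lemma 6(a) and (8) give
$$\rho_I(E)-\rho_I(\overline W)\le\rho_{I'}(E)-\rho_{I'}(\overline W)\le\sigma_Y(W).$$
So $W=\emptyset$ is optimal for $(I,Y)$, and $\rho_I(E)=w^+(I)$ by (V2). Likewise $\rho_I(E)-\rho_I(E_0)\le\rho_{I'}(E)-\rho_{I'}(E_0)=0$.

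The statement for $\sigma_J$ follows by exchanging the two sides and reversing the links. ∎

Write $\rho_q=\rho_{I_q}$ and $\sigma_q=\sigma_{J_q}$. Both have rank $N$. If $K\subseteq X$ is a key of $q$, then $w^+(K\cup I_q)=N$. Lemmas 7 and 2(a) therefore give
$$\rho_K\preceq\rho_{K\cup I_q}=\rho_q,$$
with equality when $K$ is a selector. The same holds for $\sigma$.

**From now on we restrict all polymatroids to $E_0$, and rename this set $E$.** Lemma 6(a), Lemma 7 and (11) remain valid. By the deletion rule, so does (8) when $I$ and $J$ are keys. By Lemma 6(d), the supports of the $\rho_q$ now partition $E$, and so do the supports of the $\sigma_q$.

For each regular $\mathbf x=(I,J)$, fix any minimizer $S_{\mathbf x}$ and put $W_{\mathbf x}=\{e\in E:u_e\in S_{\mathbf x}\}$. Lemma 6(b) and monotonicity give
$$\rho_I(\overline{W_{\mathbf x}})+\sigma_J(W_{\mathbf x})\le\nu(I,J). \tag{13}$$

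**Lemma 8.** *If $(I,J)$ is regular, then*
$$\rho_I=\sum_{q\text{ not a sink}}\rho_q,\qquad\sigma_J=\sum_{q\text{ not a source}}\sigma_q.$$

*Proof.* Let $j\in X\setminus I$. By (K3) and Lemma 2(b), the sum of the $\rho_q$ over stations not tied to $j$ is $\preceq\rho_{X\setminus\{j\}}$. The ranks agree by Lemma 7, so the two polymatroids are equal.

We have $\rho_I\preceq\rho_{X\setminus\{j\}}$ for every such $j$. Hence the marginal values under $\rho_I$ of an element of $\operatorname{supp}\rho_q$ vanish if $q$ is a sink, and are at most those under $\rho_q$ otherwise. So $\rho_I\preceq\sum_{q\text{ not a sink}}\rho_q$, and again the ranks agree. The argument for $\sigma_J$ is the same. ∎

### 4.3 Recovering the addresses

Call $(q,r)$ a *plain pair* if $q\to r$ is a non-mixing link, or if $q=r\notin\{B_0,C\}$. In the second case the domain is $\Xi$ and the shift is zero. In every plain pair, $q\ne C$ and $r\ne B_0$.

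**Lemma 9.** *There are polymatroids $\rho_{q,\xi}$ $(q\ne C)$ and $\sigma_{r,\xi}$ $(r\ne B_0)$, all of rank $1$, such that $\rho_q=\sum_\xi\rho_{q,\xi}$ and $\sigma_r=\sum_\xi\sigma_{r,\xi}$. For each plain pair $(q,r)$ with domain $\Delta$ and shift $\epsilon$, they satisfy*
$$\rho_{q,\xi}(\overline W)+\sigma_{r,\xi\oplus\epsilon}(W)\ge1\qquad(\xi\in\Delta,\ W\subseteq E).$$

*Proof.* Fix a station $q$ and a coordinate $i$, and write $\rho^b=\rho_{I_{q,i,b}}$. Then $\rho^b\preceq\rho_q$, and $\rho^b$ has rank $N/2$.

*The supports of $\rho^0$ and $\rho^1$ cover that of $\rho_q$.* Let $U_b=\operatorname{supp}\sigma_{J_{q,i,b}}$. Taking $W=\overline{U_b}$ in (8) and using (V3) gives $\rho^b(U_b)\ge N/2$. By (11), $\rho^{1-b}(U_b)=0$. Hence
$$\rho_q(U_0\cup U_1)\ge\rho_q(U_0)+\rho^1(U_0\cup U_1)-\rho^1(U_0)\ge N.$$
If $e$ lies in neither support, then $\rho^{1-b}(U_b\cup\{e\})=0$. Therefore
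$$\rho_q(U_b\cup\{e\})\le\rho_q(E)-\rho^{1-b}(E)=N/2\qquad(b\in\mathbb B).$$
Submodularity and monotonicity now give $\rho_q(\{e\})\le N/2+N/2-N=0$. The same covering statement holds for $\sigma_q$.

*The two supports are disjoint if $q\ne C$.* Suppose that $e$ lies in both. By the covering statement, $e\in\operatorname{supp}\sigma_{J_{r,i,b}}$ for some $r$ and $b$. Consider the left vertices of $q$ that are adjacent to right vertices of $r$ with $i$th address bit $b$. Since $q\ne C$, they all have the same $i$th address bit. So $\nu(I_{q,i,b'},J_{r,i,b})=0$ for some $b'$, contrary to (11).

*The decomposition.* For $q\ne C$, Lemma 2 now gives $\rho_q=\rho^0+\rho^1$. Thus $\rho_q$ is additive across the partition of its support defined by each coordinate $i$. It is then additive across the common refinement, whose parts are
$$E^+_{q,\xi}=\bigcap_{i=1}^n\operatorname{supp}\rho_{I_{q,i,\xi_i}}.$$
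Put $\rho_{q,\xi}(U)=\rho_q(U\cap E^+_{q,\xi})$. For $r\ne B_0$, define $E^-_{r,\xi}$ and $\sigma_{r,\xi}$ symmetrically.

*Plain pairs.* Let $(q,r)$ be a plain pair. Applying (11) to the bit keys shows that $E^+_{q,\xi}$ meets $E^-_{r,\eta}$ only if $\xi\in\Delta$ and $\eta=\xi\oplus\epsilon$. The minimization (8) for $(I_q,J_r)$ therefore splits over addresses, and addresses outside $\Delta$ contribute zero. By (V3),
$$|\Delta|=\sum_{\xi\in\Delta}\kappa_\xi,\qquad\text{where }\ \kappa_\xi=\min_W\big(\rho_{q,\xi}(\overline W)+\sigma_{r,\xi\oplus\epsilon}(W)\big).$$
Each $\kappa_\xi$ is at most $\rho_{q,\xi}(E)$ and at most $\sigma_{r,\xi\oplus\epsilon}(E)$. Each of these two families of ranks also sums to $|\Delta|$ over $\xi\in\Delta$. This follows from Lemma 7, because either $\Delta=\Xi$, or $\Delta$ is defined by one bit and $\epsilon=0$. Hence
$$\kappa_\xi=\rho_{q,\xi}(E)=\sigma_{r,\xi\oplus\epsilon}(E)\qquad(\xi\in\Delta).$$

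*All ranks equal $1$.* The butterfly leads from every address at $B_0$ to every address at $B_n$. So $\rho_{B_0,\eta}(E)=\sigma_{B_n,\xi}(E)$ for all $\eta$ and $\xi$. These ranks sum to $N$ over the $N$ addresses, so they equal $1$. Following the ring from $B_0$ to $C$ gives the same for all the other ranks. ∎

We restate these results in terms of what enters and leaves a station. Define
$$\mathrm{in}_q(W)=\sigma_q(W),\qquad\mathrm{out}_q(W)=N-\rho_q(\overline W),$$
$$\mathrm{in}_{q,\xi}(W)=\sigma_{q,\xi}(W),\qquad\mathrm{out}_{q,\xi}(W)=1-\rho_{q,\xi}(\overline W).$$
All these functions are nondecreasing, and those in the second line take values in $[0,1]$. The in-functions are submodular and the out-functions are supermodular. By (8) and (V3),
$$\mathrm{out}_q\le\mathrm{in}_q\ \text{ for every }q,\qquad\mathrm{out}_C\le\mathrm{in}_{B_0}. \tag{14}$$
By Lemma 9, for every plain pair,
$$\mathrm{out}_{q,\xi}\le\mathrm{in}_{r,\xi\oplus\epsilon}\qquad(\xi\in\Delta). \tag{15}$$

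A *cell* is a pair $(q,\xi)$ with $q\notin\{B_0,C\}$. The *drop* at a station or cell is $d=\mathrm{in}-\mathrm{out}$. Each drop is a nonnegative submodular function of $W$ that vanishes at $\emptyset$ and at $E$.

## 5 Nearly tight bounds: Recovering the monotonic Boolean functions

Call the stations $C$ and $B_0$ *interior*, together with all cells of the butterfly other than the $(B_n,\xi)$ with $\xi\in\Xi_1$. Put
$$\alpha(W)=\mathrm{out}_{B_0}(W)/N.$$
If all interior drops vanish at $W$, then (15) gives $\mathrm{in}_{B_n,\xi}(W)\ge\mathrm{out}_{B_0,\eta}(W)$ for all $\xi$ and $\eta$. Averaging over $\eta$, we obtain for such $W$
$$\mathrm{in}_{B_n,\xi}(W)\ge\alpha(W)\qquad(\xi\in\Xi). \tag{16}$$

**Lemma 10.** *Let $\mathbf x$ be regular.*

*(a) All interior drops vanish at $W_{\mathbf x}$.*

*(b) $\mathrm{out}_{G_k,\xi}(W_{\mathbf x})=1$ for every $\xi\in\Theta_{\mathbf x}$.*

*(c) $\alpha(W_{\mathbf x})\le p_{\mathbf x}$.*

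*Proof.* We evaluate everything at $W_{\mathbf x}$ and omit the subscript $\mathbf x$. Define the *cost* of a cell $c$ to be $d_c$, $1-\mathrm{out}_c$ or $\mathrm{in}_c$, according as its station is ordinary, a source or a sink. In each case the cost is at least $d_c\ge0$. Combine (13), Lemma 8 and (7), and cancel $N\omega$. This gives
$$d_C+d_{B_0}+\sum_{\text{cells }c}\mathrm{cost}(c)\le N(\beta+1-\theta+p/2). \tag{17}$$

*Costs outside the butterfly.* Consider a path of cells $c_0,\dots,c_l$ that follows links at a fixed address. By (15), its total cost is at least $\mathrm{in}_{c_0}-\mathrm{out}_{c_l}$. We may replace $\mathrm{in}_{c_0}$ by $1$ if $c_0$ belongs to a source, and $\mathrm{out}_{c_l}$ by $0$ if $c_l$ belongs to a sink. Write $\gamma_\xi=1-\mathrm{out}_{G_k,\xi}$ and $o_\xi=\mathrm{out}_{B_n,\xi}$. The following paths are pairwise disjoint.

- At each address, take a path from a source to a sink inside each buffer, and inside each $T_j$ with $j\in Y\setminus J$. These cost at least $N\beta$ in total.
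- For $\xi\notin\Theta$, choose $i\le k$ with $\xi_i=1$ and $x_i=0$. Take the path from a source in $\Omega$ through $G_1,\dots,G_i$ to a sink in $T_i$. These cost at least $N(1-\theta)$ in total.
- For $\xi\in\Theta$, take the path from a source in $\Omega$ to $G_k$. It costs at least $\gamma_\xi$.
- For $\xi\in\Xi_1$, take the path from the first station of $\Pi_0$ to a sink in $\Pi_0$. By (15) for the chord, it costs at least $o_\xi$.

Subtract these from (17). With $c$ ranging from now on over the cells of the butterfly, we are left with
$$\sum_{\xi\in\Xi_1}o_\xi+\sum_{\xi\in\Theta}\gamma_\xi+d_C+d_{B_0}+\sum_cd_c\le Np/2. \tag{18}$$

*A reverse inequality with smaller coefficients.* Put $\lambda=1/(1+\theta)<1$. Give the addresses the weights
$$\lambda_\xi=\begin{cases}1&\text{if }\xi\in\Xi_1,\\ \lambda&\text{if }\xi\in\Xi_0\setminus\Theta,\\0&\text{if }\xi\in\Xi_0\cap\Theta.\end{cases}$$
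Their mean is $\frac12+\frac12(1-\theta)\lambda=\lambda$.

The butterfly has a unique path from address $\eta$ at $B_0$ to address $\xi$ at $B_n$. By (15), $o_\xi$ plus the drops at the cells of this path is at least $\mathrm{out}_{B_0,\eta}$. Sum these inequalities over all $\eta$ and $\xi$ with weights $\lambda_\xi/N$. The result is
$$\sum_\xi\lambda_\xi o_\xi+\sum_c\mu_cd_c\ge\lambda\,\mathrm{out}_{B_0}, \tag{19}$$
where $\mu_c$ is the total weight of the paths through $c$.

For $c=(B_i,\zeta)$, the number $\mu_c$ is the mean of $\lambda_\xi$ over the $\xi$ that agree with $\zeta$ in the first $i$ coordinates. For $c=(B_i^b,\zeta)$ it is half of that mean. When $i<n$, half of these addresses lie in $\Xi_0$, so the mean is less than $1$. Hence $\mu_c\le1$ always, and $\mu_c<1$ for interior cells.

Next, use (14), and (15) for the two links into $C$:
$$\mathrm{out}_{B_0}\ge\mathrm{in}_C-d_C-d_{B_0}\ge\sum_{\xi\in\Theta}(1-\gamma_\xi)+\sum_{\xi\in\Xi_0\setminus\Theta}o_\xi-d_C-d_{B_0}.$$
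Substitute this into (19). The terms $o_\xi$ with $\xi\in\Xi_0\setminus\Theta$ cancel, and $\lambda\theta=p/2$ by (3). Thus
$$\sum_{\xi\in\Xi_1}o_\xi+\lambda\Big(\sum_{\xi\in\Theta}\gamma_\xi+d_C+d_{B_0}\Big)+\sum_c\mu_cd_c\ge Np/2. \tag{20}$$

All terms are nonnegative. Comparing (18) with (20), every term whose coefficient in (20) is less than $1$ must vanish. This proves (a) and (b). What remains of (18) is $\sum_{\xi\in\Xi_1}\mathrm{in}_{B_n,\xi}\le Np/2$. Together with (16), this gives (c). ∎

Lemma 10 treats each labeling separately. Submodularity lets us combine them.

**Theorem 2.** *Let $k$ be sufficiently large. Let $h$ be any representation of the function (5), and choose any minimizer $S_{\mathbf x}$ for each $\mathbf x\in\mathcal R$. Then for every nonzero MBF $g$ there is a variable $v$ of $h$ such that*
$$[v\in S_{\mathbf x}]=g(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal R.$$

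*Proof.* The *signature* of $e\in E$ is the vector $s(e)=([u_e\in S_{\mathbf x}])_{\mathbf x\in\mathcal R}\in\mathbb B^{\mathcal R}$. For an upward closed set $\mathcal U\subseteq\mathbb B^{\mathcal R}$, put
$$W(\mathcal U)=\{e:s(e)\in\mathcal U\},\qquad\hat\alpha(\mathcal U)=\alpha(W(\mathcal U)),\qquad\hat\pi(\mathcal U)=\pi\{g:g|_{\mathcal R}\in\mathcal U\}.$$
We shall prove that $\hat\alpha=\hat\pi$.

Apart from $\emptyset$ and $\mathbb B^{\mathcal R}$, every upward closed set is a union of intersections of the sets $\mathcal U_{\mathbf x}=\{s:s_{\mathbf x}=1\}$. The map $\mathcal U\mapsto W(\mathcal U)$ preserves unions and intersections, and $W(\mathcal U_{\mathbf x})=W_{\mathbf x}$.

*Modularity.* The zeros of a nonnegative submodular function are closed under union and intersection. By Lemma 10(a), all interior drops therefore vanish on the whole lattice $\mathcal L$ of sets $W(\mathcal U)$.

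On $\mathcal L$, the submodular function $\mathrm{in}_{B_0}$ equals the supermodular function $\mathrm{out}_{B_0}$. So $\hat\alpha$ is modular. For the same reason $\mathrm{in}_C$ is modular on $\mathcal L$. It is the sum of the submodular functions $\mathrm{in}_{C,\xi}$, so each of these is modular on $\mathcal L$ as well.

*One step of the process.* Let $F(\xi,\cdot)$ act on $\mathbb B^{\mathcal R}$ by the same formula as before, with $t_\xi$ restricted to $\mathcal R$. Define the upward closed sets
$$\mathcal U^\xi=\{s:F(\xi,s)\in\mathcal U\},\qquad\mathcal T_\xi=\{s:s\ge t_\xi\}.$$
If $s\ge t_\xi$, then $F(\xi,s)\le s$. Hence $\mathcal U^\xi\cap\mathcal T_\xi\subseteq\mathcal U$.

The set $W(\mathcal T_\xi)$ is the intersection of the $W_{\mathbf x}$ with $t_\xi(\mathbf x)=1$. By Lemma 10(b), each of these contains $\operatorname{supp}\rho_{G_k,\xi}$. So $\mathrm{out}_{G_k,\xi}(W(\mathcal T_\xi))=1$. By (15), $\mathrm{in}_{C,\xi}$ takes its maximum value $1$ at $W(\mathcal T_\xi)$. Monotonicity and modularity now give
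$$\mathrm{in}_{C,\xi}(W(\mathcal U))\ge\mathrm{in}_{C,\xi}\big(W(\mathcal U^\xi)\cap W(\mathcal T_\xi)\big)=\mathrm{in}_{C,\xi}(W(\mathcal U^\xi)).$$

The right side is at least $\hat\alpha(\mathcal U^\xi)$. For $\xi\in\Xi_0$, this follows from (16), the vanishing drop at $(B_n,\xi)$, and (15) for the chord $B_n\to C$. For $\xi\in\Xi_1$, the set $\mathcal U^\xi$ is empty or everything, and the two quantities are both $0$ or both $1$.

On $\mathcal L$ we also have $\mathrm{out}_{B_0}=\mathrm{in}_{B_0}\ge\mathrm{out}_C=\mathrm{in}_C$. Summing over addresses gives
$$\hat\alpha(\mathcal U)\ge\frac1N\sum_{\xi\in\Xi}\hat\alpha(\mathcal U^\xi). \tag{21}$$

*Iteration.* Applying (21) $l$ times shows that $\hat\alpha(\mathcal U)$ is at least the expected value of $\hat\alpha$ on the set
$$\{s:F(\xi^1,F(\xi^2,\dots F(\xi^l,s)\dots))\in\mathcal U\},$$
where the addresses are independent and uniform. With probability $1-2^{-l}$, the index $\tau$ of Section 3.1 is at most $l$. The composed map is then the constant $t_{\xi^1}\vee\dots\vee t_{\xi^\tau}$. If this constant lies in $\mathcal U$, the displayed set is $\mathbb B^{\mathcal R}$, where $\hat\alpha$ equals $1$. Since $\hat\alpha\ge0$, letting $l\to\infty$ gives $\hat\alpha(\mathcal U)\ge\hat\pi(\mathcal U)$.

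*Conclusion.* The function $\hat\alpha-\hat\pi$ is nonnegative and modular, so its zeros are closed under union and intersection. It vanishes at $\emptyset$ and $\mathbb B^{\mathcal R}$, and by Lemma 10(c) at every $\mathcal U_{\mathbf x}$. Hence it vanishes identically.

Given a nonzero MBF $g$, let $\mathcal U=\{s:s\ge g|_{\mathcal R}\}$ and $\mathcal U'=\mathcal U\setminus\{g|_{\mathcal R}\}$. Both sets are upward closed, and
$$\hat\alpha(\mathcal U)-\hat\alpha(\mathcal U')\ge\pi(g)>0.$$
So $W(\mathcal U)\ne W(\mathcal U')$, and some element $e$ has signature $g|_{\mathcal R}$. Take $v=u_e$. ∎

**Theorem 3.** *For all sufficiently large $k$,*
$$D(k)\,2^{-k^{39}}\le m^*(k)\le D(k).$$

*Proof.* The upper bound is [12, Theorem 1]. For the lower bound, let $R$ be the number of distinct restrictions of MBFs to $\mathcal R$. The function (5) lies in $\mathcal F^k_2$ by Lemma 4. By Theorem 2, each of its representations has at least $R-1$ variables, and so at least $R-1-k$ AVs.

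MBFs correspond bijectively to antichains through their minimal true points, and also through their maximal false points. Apply Theorem 1 to both correspondences. It follows that $(1-o(1))D(k)$ of the MBFs equal $0$ below the central layers and $1$ above them. Such an MBF is determined by its values on the central layers.

Since $|\mathbf x|=\lfloor k/2\rfloor+|I|-|J|$, a central labeling satisfies $-1\le|I|-|J|\le2$. If it is not regular, there are two cases.

- One of $|I|,|J|$ is at most $18$. Then the other is at most $20$, which leaves $O(k^{38})$ labelings.
- $I=X$ or $J=Y$. This leaves $O(k^2)$ labelings.

So at most $2^{O(k^{38})}$ of these MBFs share a restriction to $\mathcal R$, and $R\ge D(k)\,2^{-O(k^{38})}$. For large $k$ this gives $R-1-k\ge D(k)\,2^{-k^{39}}$. ∎

Theorems 1 and 3 together give the following asymptotics.

**Corollary 1.** *We have $\log_2m^*(k)\sim\binom k{\lfloor k/2\rfloor}$. For even $k$,*
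$$\log_2m^*(k)=\binom k{k/2}+(\log_2e+o(1))\,2^{-k/2}\binom k{k/2+1}.$$

**Corollary 2.** *For large $k$ there is a directed network with $k$ terminals whose every mimicking network has at least $D(k)\,2^{-k^{39}}$ non-terminal vertices. The same bound holds for some undirected network with $k+2$ terminals.*

*Proof.* Use the identities $-ax=x\bar a-x$ and $-\bar a\bar x=a\bar x-\bar x$ in (6). They show that, up to an affine function of $\mathbf x$, $h_0$ is a nonnegative combination of terms $u\bar v$. Such a combination is the cut function of a directed network with terminals $x_1,\dots,x_k$.

For the undirected case, write $u\bar v=\frac12(|u-v|+u-v)$. Up to a constant, the linear terms are edges to two new terminals held at $0$ and $1$.

In both cases, a mimicking network gives a representation of (5) whose AVs are its non-terminal vertices. The count in the proof of Theorem 3 applies to it. ∎

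## 6 Discussion and open problems

Table 1 compares the two kinds of transformation. Preserving submodularity raises the worst-case number of AVs from singly exponential to nearly the Dedekind number. For large $k$, merging AVs with equal MBFs is thus optimal up to a factor $\exp\big((\log\log D(k))^{O(1)}\big)$. The same limit applies to any pruning of the list of MBFs in the linear program of [12], if that program is to remain exact on all of $\mathcal F^k_2$.

| Transformation | Lower bound | Upper bound |
|---|---|---|
| General | $\Omega(2^{k/2})$ [1] | $O(2^{k/2})$ [1] |
| Submodularity-preserving | $D(k)\,2^{-k^{39}}$ (Theorem 3) | $D(k)$ [12] |

*Table 1. Worst-case number of AVs for functions of $k$ variables, for large $k$.*

Three questions remain.

1. The exponent $39$ comes from the size of the keys, and we have not optimized it. Is $m^*(k)=\Theta(D(k))$?
2. Our bound is asymptotic and says nothing about small cliques. What is $m^*(5)$?
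3. For undirected mimicking networks with $k$ terminals, Corollary 2 gives the lower bound $D(k-2)^{1-o(1)}$, while the upper bound of [2, 9] is about $D(k-1)$. Their logarithms differ by a factor tending to $2$. What is the correct constant in the exponent?
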